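# The Growth Rate of the Expected Labeling Number of Monotone Concepts in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

The labeling number of a finite set of points counts the coordinate-wise monotone assignments of labels $1,\dots,m$ to these points. Gamarnik used its expectation to bound the VC-entropy in monotone regression. We show that for $n$ uniform points in the unit square and $m=k+1$ labels, where $1\le k\le\sqrt n$, this expectation equals $e^{2k\sqrt n}(k/\sqrt n)^{k^2/2}e^{O(k^2)}$. For every fixed number of labels, the upper and lower bounds thus differ by a constant factor. For points with a continuous positive density on the square and $k=o(\sqrt n)$, we find the exact constant in the exponent. Finally, we construct densities which violate the bound on the labeling number stated by Gamarnik in terms of a dependence coefficient $\gamma$. For every $\gamma>1$ we determine the best constant that can replace $\gamma$ in that bound.

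## 1 INTRODUCTION

Let $X_1,\dots,X_n$ be independent points with distribution $H$ on $[0,1]^2$. We study the expected number $L(m,n,H)$ of coordinate-wise non-decreasing maps
$$\phi:\{X_1,\dots,X_n\}\to\{1,\dots,m\}.$$
This quantity measures how many monotone functions can be told apart on the sample at resolution $1/m$. It is the main tool in Gamarnik's proof [1] that monotone least squares regression is consistent in two dimensions.

For a continuous positive density, [1] states the bound
$$L(m,n,H)\le\beta e^{2m\sqrt{\gamma n}},\tag{1}$$
where $\beta$ does not depend on $n$, and $\gamma=\gamma(H)\ge1$ measures the dependence between the coordinates. The same paper asks how tight its estimates are. For independent coordinates it proves the lower bound $2^{(1-e^{-1})\sqrt n}$, which does not grow with $m$. Our goal is to close this gap.

The case of two labels is well understood, since a labeling is then determined by one antichain, that is, one decreasing sequence of points. For uniform $H$, Lifschitz and Pittel [2] showed that $L(2,n,H)\sim e^{2\sqrt n}/(2\sqrt{\pi e}\,n^{1/4})$. Deuschel and Zeitouni [3] found the variational problem which governs one monotone sequence under a non-uniform density. Elvey Price and Park [4] studied one random antichain in higher dimensions.

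Less is known about more labels. Gamarnik and Gaudio extended the approach of [1] to every dimension [5]. In [6] they bounded the expectation for many labels, with an exponent that itself grows exponentially in $m$. To our knowledge, even the exponential growth rate in the plane had not been determined for any $m\ge3$. It cannot be obtained by treating a labeling as an arbitrary $(m-1)$-tuple of two-valued labelings. By [2], the expected number of pairs of two-valued labelings is $\exp\big((2\sqrt{2+\sqrt5}+o(1))\sqrt n\big)$, while the correct rate for three labels turns out to be $\exp((4+o(1))\sqrt n)$.

In Section 2 we express the labeling number through strict labelings of subsets. This gives $L(m,n,H)\le L(2,n,H)^{m-1}$ for every density in every dimension.

Section 3 contains the main results. We compare strict labelings with permutations that have no long increasing subsequence, losing a factor which does not depend on the sample size. For uniform points and fixed $m\ge2$ this gives
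$$L(m,n,H)=\Theta\big(n^{-(m-1)^2/4}\,e^{2(m-1)\sqrt n}\big).$$
We state the estimate uniformly for $m-1\le\sqrt n$. We also find the exponent for every continuous positive density when $m=o(\sqrt n)$.

In Section 4 we show that (1) is false in general. For $\gamma>1$, the smallest constant that can replace $\gamma$ for all $m$ is
$$\Gamma(\gamma)=(2\gamma-1)\Big(\frac{2\gamma-1}{\gamma-1}\Big)^{1-1/\gamma}.\tag{2}$$
The consistency argument of [1] needs only subexponential growth, which the corrected bound supplies. Section 5 applies our estimates to the expected VC-entropy.

## 2 LABELINGS AND STRICT LABELINGS

For $x,y\in\Re^d$ write $x\prec y$ if $x_i\le y_i$ for all $i$. Let $P\subset\Re^d$ be finite. A map $\phi:P\to\{1,\dots,m\}$ is a *labeling* if $x\prec y$ implies $\phi(x)\le\phi(y)$. It is *strict* if $x\prec y$ and $x\ne y$ imply $\phi(x)<\phi(y)$. Let $L(m,P)$ and $L^\circ(m,P)$ be the numbers of labelings and of strict labelings. Both equal one for empty $P$. In combinatorics they are known as the order polynomial and the strict order polynomial.

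All input distributions $H$ below have a density. We put $L(m,n,H)=E[L(m,\{X_1,\dots,X_n\})]$, and we omit $H$ when it is uniform on $[0,1]^2$. Every planar $H$ with independent coordinates gives the same value as the uniform distribution, because the marginal distribution functions almost surely preserve the order of the sample. Throughout, $k=m-1\ge1$.

**Proposition 1** *For every finite $P\subset\Re^d$,*
$$L(k+1,P)=\sum_{S\subset P}L^\circ(k,S).\tag{3}$$
*For every distribution $H$ with a density on $\Re^d$,*
$$L(k+1,n,H)\le L(2,n,H)^k.\tag{4}$$

**Proof:** Given a labeling $\phi$, let $S$ consist of the maximal points of each of the level sets $\phi^{-1}(1),\dots,\phi^{-1}(k)$. The restriction $\psi$ of $\phi$ to $S$ is strict, and
$$\phi(x)=\min\{\psi(s):s\in S,\ x\prec s\},$$
where the empty minimum is $k+1$.

Conversely, for any $S$ and any strict $\psi:S\to\{1,\dots,k\}$, this formula defines a labeling that extends $\psi$. Every point strictly above $s\in S$ has a larger label than $s$. Every point outside $S$ with label at most $k$ lies strictly below a point of $S$ with the same label. Hence the two constructions are mutually inverse, which proves (3).

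Let $p_j$ be the probability that $j$ sample points form an antichain. A pair $(S,\psi)$ is determined by its level sets, which are $k$ disjoint antichains. Disjoint parts of the sample are independent, so
$$L(k+1,n,H)\le\sum_{j_1,\dots,j_k}\prod_{a=1}^k\binom n{j_a}p_{j_a}=\Big(\sum_j\binom njp_j\Big)^k.$$
By (3) with $k=1$, the last sum equals $L(2,n,H)$. $\square$

**Remarks:**

1. We claim no novelty for the elementary identity (3). Its right-hand side is a special value of a polynomial studied by Langner and Witek [7]. The identity also shows that $L(m,P)$ cannot decrease when points are added.

2. Lemma 3 of [1] is the pointwise inequality $L(k+1,P)\le L(2,P)^k$. Taking its expectation gives a $k$-th moment, whereas the argument in [1] goes on to estimate only the first moment. Inequality (4) supplies the missing step.

## 3 GROWTH RATE OF THE EXPECTED LABELING NUMBER

For a permutation $\pi$ of $1,\dots,j$, let $P_\pi=\{(i,\pi(i)):1\le i\le j\}$. Define
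$$c_k(j)=\sum_\pi L^\circ(k,P_\pi).$$
Let $u_k(j)$ be the number of permutations of length $j$ with no increasing subsequence of length $k+1$. Uniform points induce a uniform permutation, so (3) gives
$$L(k+1,n)=\sum_{j=0}^n\binom nj\frac{c_k(j)}{j!}.\tag{5}$$

Only the permutations counted by $u_k(j)$ admit a strict labeling with $k$ labels. One such permutation can have as many as $k^j$ strict labelings. Our first theorem shows that the average number is bounded independently of $j$.

**Theorem 1** *For all $k\ge1$ and $j\ge0$,*
$$u_k(j)\le c_k(j)\le2^{k(k-1)}u_k(j).$$
*Moreover, $c_2(j)=u_2(j+1)$.*

**Remark.** Since $u_2(j)$ is the Catalan number $C_j$, the constant $4$ is best possible for $k=2$. We also obtain the exact formula $L(3,n)=\sum_j\binom njC_{j+1}/j!$.

**Proof:** See the Appendix.

The proof writes $c_k(j)$ as an iterate of an integral operator and bounds the iterates by explicit determinants. A known integral formula for $u_k(j)$ then leads to the main estimate.

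**Theorem 2** *There is an absolute constant $c>0$ such that, for uniform points in $[0,1]^2$ and all integers $1\le k\le\sqrt n$,*
$$e^{2k\sqrt n}\Big(\frac{ck}{\sqrt n}\Big)^{k^2/2}\le L(k+1,n)\le e^{2k\sqrt n}\Big(\frac{5k}{\sqrt n}\Big)^{k^2/2}.$$
*In particular, $L(k+1,n)=\Theta(n^{-k^2/4}e^{2k\sqrt n})$ for fixed $k$, and $\log L(k+1,n)=(2+o(1))k\sqrt n$ for $k=o(\sqrt n)$.*

**Proof:** See the Appendix.

Now let $H$ have a continuous positive density $h$ on $[0,1]^2$. Following [3], put
$$J(H)=\sup\int_0^1\sqrt{h(x(t),y(t))\,x'(t)\,|y'(t)|}\;dt.\tag{6}$$
The supremum is over continuous, piecewise continuously differentiable curves in the square with $x'\ge0\ge y'$. For the uniform distribution $J=1$.

**Theorem 3** *Suppose that $H$ has a continuous positive density on $[0,1]^2$, and let $1\le k=k(n)=o(\sqrt n)$. Then*
$$\lim_{n\to\infty}\frac{\log L(k+1,n,H)}{k\sqrt n}=2J(H).$$

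**Remark.** The case $k=1$ is in essence due to [3], and we borrow from there the approximation of curves by chains of rectangles. The new point is that each further label adds the same amount to the exponent, so that (4) is asymptotically tight on the logarithmic scale.

**Proof:** See the Appendix.

## 4 DEPENDENT COORDINATES: AN EXTREMAL EXAMPLE

Write $X=(X^1,X^2)$, and let $h(y\mid\cdot)$ denote a conditional density of $X^2$. The coefficient in (1) is
$$\gamma(H)=\sup_{0\le x<x'\le1,\ 0\le y\le1}\frac{h(y\mid X^1=x)}{h(y\mid x\le X^1\le x')}.$$
The next theorem determines how large the exponent can be for a given bound on this coefficient.

**Theorem 4** *Let $\gamma>1$, and let $\Gamma=\Gamma(\gamma)$ be given by (2). Consider the distributions $H$ with a continuous positive density on $[0,1]^2$ and $\gamma(H)\le\gamma$.*

*(a) Every such $H$ satisfies $L(k+1,n,H)\le e^{2k\sqrt{\Gamma n}}$ for all $k,n\ge1$.*

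*(b) For every $0<\Gamma'<\Gamma$ there is such an $H$ with $J(H)^2>\Gamma'$. For this $H$ and every fixed $k\ge1$, we have $L(k+1,n,H)\ge e^{2k\sqrt{\Gamma'n}}$ for all sufficiently large $n$.*

**Proof:** See the Appendix.

The examples in (b) come from the following distribution. Take $R$ uniform on $[0,1]$ and, given $R$, take $V$ uniform on $[0,R^{1-\gamma}]$. We truncate and smooth the law of $(R,V)$, reverse both axes, and rescale to the square.

**Remarks:**

1. The ratio $\Gamma(\gamma)/(2\gamma-1)$ equals $(1+1/s)^s$ with $s=1-1/\gamma$, and increases from $1$ to $2$. Thus $\Gamma(\gamma)>\gamma$ for all $\gamma>1$, and $\Gamma(\gamma)\sim4\gamma$ as $\gamma\to\infty$.

2. Consequently, for every $\gamma>1$, the two-label bound $\beta e^{2\sqrt{\gamma n}}$ in equation (15) of [1] fails for some $H$ with $\gamma(H)\le\gamma$. So does (1), which is equation (14) there, once $m$ is large. For instance, $\Gamma(2)=3\sqrt3>5$. Hence some $H$ with $\gamma(H)\le2$ has $L(3,n,H)\ge e^{\sqrt{80n}}$ for large $n$, while (1) would give $\beta e^{\sqrt{72n}}$.

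3. The error is in the proof of Lemma 4 of [1]. There, a ratio of two conditional densities is taken to be unchanged when $H$ is conditioned on a sub-rectangle. In general this conditioning renormalizes the two densities by different constants.

## 5 APPLICATION TO THE EXPECTED VC-ENTROPY

Let $\Im$ be the class of coordinate-wise non-decreasing functions $f:[0,1]^2\to[0,1]$. Given distinct inputs $P=\{x_1,\dots,x_n\}$ and outputs $y_i\in[0,1]$, consider the loss vectors $((y_i-f(x_i))^2)_{i\le n}$ for $f\in\Im$. Let $N(\epsilon)$ be the least number of open balls of radius $\epsilon$ in the maximum norm that cover them. As in [1], the expected VC-entropy $N^\Im(\epsilon,n)$ is the mean of $N(\epsilon)$ over an i.i.d. sample.

The following sharpens Proposition 3 of [1], whose lower bound uses only about $\epsilon^{-1/2}$ labels.

**Proposition 2** *For all outputs in $[0,1]$, $N(\epsilon)\le L(\lfloor\frac3{4\epsilon}\rfloor+1,P)$. If all outputs lie in $\{0,1\}$, then $N(\epsilon)\ge L(\lfloor\frac1{4\epsilon}\rfloor+1,P)$. If all outputs are zero, then $N(\epsilon)=L(\lfloor\frac1{2\epsilon}\rfloor+1,P)$.*

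**Proof:** See the Appendix.

Suppose that the input distribution $H$ has a continuous positive density and that the output takes values in $\{0,1\}$. If $\epsilon\to0$ and $\epsilon\sqrt n\to\infty$, then Theorem 3 gives
$$\Big(\frac12-o(1)\Big)\frac{J(H)\sqrt n}{\epsilon}\le\log N^\Im(\epsilon,n)\le\Big(\frac32+o(1)\Big)\frac{J(H)\sqrt n}{\epsilon}.$$
In this range, the order $\sqrt n/\epsilon$ of the entropy term in [1] therefore cannot be improved in either variable. For uniform inputs, zero outputs and fixed $\epsilon\le1/2$, Theorem 2 gives $N^\Im(\epsilon,n)=\Theta(n^{-k^2/4}e^{2k\sqrt n})$ with $k=\lfloor1/(2\epsilon)\rfloor$.

## 6 CONCLUSION

For uniform points in the square and $k\le\sqrt n$, we have determined the expected number of monotone labelings with $k+1$ labels up to a factor $e^{O(k^2)}$. For continuous positive densities and $k=o(\sqrt n)$, we have found the exponent and its exact supremum under the dependence condition of [1]. We have not identified a leading constant for four or more labels. In dimensions above two, our only estimate is (4).

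## 7 APPENDIX

We use two published formulas. Let $dw$ be the uniform probability measure on the torus $|w_1|=\dots=|w_k|=1$. Put $s(w)=w_1+\dots+w_k$ and $\Delta(w)=\prod_{a<b}(w_b-w_a)$. The first formula is
$$u_k(j)=\frac1{k!}\int|s(w)|^{2j}|\Delta(w)|^2\,dw.\tag{7}$$
This is the identity $u_k(j)=E|\mathrm{tr}\,U|^{2j}$ of Rains [8], for a uniformly distributed $k\times k$ unitary matrix $U$, written in terms of the eigenvalues. It is equivalent to a theorem of Gessel [9]. The second is Mehta's integral [10]: for $\lambda>0$,
$$\int_{\Re^k}e^{-\lambda\|\theta\|^2/2}\Delta(\theta)^2\,d\theta=(2\pi)^{k/2}\lambda^{-k^2/2}\prod_{a=1}^ka!.\tag{8}$$

**Proof of Theorem 1:** Suppose that $\pi$ has no increasing subsequence of length $k+1$. Label each point of $P_\pi$ by the length of the longest increasing subsequence ending there. This labeling is strict, so $u_k(j)\le c_k(j)$.

For the upper bound, let $W=\{z\in\Re^k:0\le z_1\le\dots\le z_k\}$. For $z\in W$ and $0\le y\le z_a$ put
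$$z^{a,y}=(z_1\wedge y,\dots,z_{a-1}\wedge y,\ y,\ z_{a+1},\dots,z_k)\in W,$$
where $\wedge$ denotes the minimum. On continuous functions on $W$ define
$$(Tf)(z)=\sum_{a=1}^k\int_0^{z_a}f(z^{a,y})\,dy.$$
The operator $T$ is linear and preserves pointwise inequalities. Write $\mathbf 1=(1,\dots,1)$.

**Lemma 5** *We have $c_k(j)=j!\,(T^j1)(\mathbf 1)$.*

**Proof:** Let $y_1,\dots,y_j$ be independent and uniform on $[0,1]$. The points $(i,y_i)$ induce a uniform permutation. Labels $a_1,\dots,a_j$ form a strict labeling exactly when $y_i<y_r$ for all $r<i$ with $a_r\ge a_i$.

Scan the points from left to right. Let $z_a$ be the smallest height seen so far among points with label at least $a$, or $1$ if there is none. The next point, of height $y$, may receive label $a$ exactly when $y<z_a$. The state then changes from $z$ to $z^{a,y}$. Summing over the labels and integrating over the heights shows that the expected number of strict labelings is $(T^j1)(\mathbf 1)$. $\square$

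For an integer $r$, let $x^{[r]}=x^r/r!$ if $r\ge0$, with $x^{[0]}=1$, and let $x^{[r]}=0$ if $r<0$. The derivative of $x^{[r]}$ is $x^{[r-1]}$ for every $r$. For $\alpha,\mu\in\mathbb Z^k$ define
$$D(\alpha,\mu;z)=\det\big(z_a^{[\mu_b-\alpha_a]}\big)_{a,b=1}^k.$$
Let $\mathbf e_a$ be the $a$-th unit vector. Then
$$\frac{\partial}{\partial z_a}D(\alpha,\mu;z)=D(\alpha+\mathbf e_a,\mu;z),\tag{9}$$
$$\sum_aD(\alpha-\mathbf e_a,\mu;z)=\sum_bD(\alpha,\mu+\mathbf e_b;z).\tag{10}$$
To see (10), expand $D(\alpha,\mu;z)$ as a sum over permutations. Both sides are obtained by raising the index of one factor in each product by one, in all $k$ possible ways.

Let $\mathcal I$ be the set of strictly increasing vectors in $\mathbb Z^k$. The next lemma is a positivity statement of the kind familiar from non-intersecting paths [11]. We give a direct proof.

**Lemma 6** *If $\alpha,\mu\in\mathcal I$ and $z\in W$, then $D(\alpha,\mu;z)\ge0$.*

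**Proof:** We use induction on $\sum_a(\mu_a-\alpha_a)$. If this number is negative, every product in the determinant has a factor with a negative index, and $D=0$.

Otherwise, put $z(y)=(z_1\wedge y,\dots,z_k\wedge y)$ for $0\le y\le z_k$. At $y=0$ the matrix is the identity if $\alpha=\mu$, and has a zero row if $\alpha\ne\mu$. Thus $D(\alpha,\mu;z(0))\ge0$. By (9), for all but finitely many $y$,
$$\frac d{dy}D(\alpha,\mu;z(y))=\sum_{a:\,z_a>y}D(\alpha+\mathbf e_a,\mu;z(y)).$$
If $\alpha+\mathbf e_a\in\mathcal I$, the corresponding term is non-negative by induction. If not, then $\alpha_a+1=\alpha_{a+1}$. Since $z_{a+1}\ge z_a>y$, rows $a$ and $a+1$ then coincide, and the term is zero. Integrating up to $y=z_k$ proves the lemma. $\square$

Now fix $\delta=(2,4,\dots,2k)$. The gaps of size two are what make the next lemma work.

**Lemma 7** *For every $\mu\in\mathcal I$, the following inequality holds on $W$:*
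$$T\,D(\delta,\mu;\cdot)\le\sum_{b:\ \mu+\mathbf e_b\in\mathcal I}D(\delta,\mu+\mathbf e_b;\cdot).$$

**Proof:** Fix $z\in W$ and an index $a$. Let $Q(y)=D(\delta-\mathbf e_a,\mu;z^{a,y})$ for $0\le y\le z_a$. Since $\delta-\mathbf e_a\in\mathcal I$, Lemma 6 gives $Q(0)\ge0$. By (9), for all but finitely many $y$,
$$Q'(y)=D(\delta,\mu;z^{a,y})+\sum_{b<a:\ z_b>y}D(\delta-\mathbf e_a+\mathbf e_b,\mu;z^{a,y}).\tag{11}$$
In a term with $b=a-1$, rows $a-1$ and $a$ have the same shift $2a-1$ and the same argument $y$, so the term vanishes. In a term with $b\le a-2$, the vector $\delta-\mathbf e_a+\mathbf e_b$ belongs to $\mathcal I$, so the term is non-negative by Lemma 6. Therefore
$$\int_0^{z_a}D(\delta,\mu;z^{a,y})\,dy\le Q(z_a)-Q(0)\le D(\delta-\mathbf e_a,\mu;z).$$
Sum over $a$ and apply (10). The terms with $\mu+\mathbf e_b\notin\mathcal I$ have two equal columns and vanish. $\square$

The matrix defining $D(\delta,\delta;z)$ is triangular with unit diagonal, so $D(\delta,\delta;z)=1$. Let $g_j(\mu)$ be the number of $j$-step walks from $\delta$ to $\mu$ which stay in $\mathcal I$ and use the steps $\mathbf e_1,\dots,\mathbf e_k$. Iterating Lemma 7 and applying Lemma 5, we obtain
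$$c_k(j)\le\sum_{\mu\in\mathcal I}g_j(\mu)\,j!\,D(\delta,\mu;\mathbf 1).\tag{12}$$

We evaluate the right-hand side by the classical calculation with alternating polynomials. Put $A_\mu(w)=\det(w_b^{\mu_a})_{a,b}$. We have $s(w)A_\mu=\sum_bA_{\mu+\mathbf e_b}$, and $A_\mu=0$ if $\mu$ has two equal entries. Hence
$$s(w)^jA_\delta(w)=\sum_{\mu\in\mathcal I}g_j(\mu)A_\mu(w).\tag{13}$$
Take $\mu\in\mathcal I$ with $\sum_a(\mu_a-\delta_a)=j$, and compare the coefficients of $\prod_bw_b^{\mu_b}$ in (13). The multinomial theorem gives $j!\,D(\delta,\mu;\mathbf 1)=g_j(\mu)$.

On the torus, the functions $A_\mu$ with $\mu\in\mathcal I$ are orthogonal and have squared norm $k!$. Thus (12) and (13) give
$$c_k(j)\le\sum_\mu g_j(\mu)^2=\frac1{k!}\int|s(w)|^{2j}|A_\delta(w)|^2\,dw.\tag{14}$$
By Vandermonde's formula, on the torus,
$$|A_\delta(w)|^2=\prod_{a<b}|w_b^2-w_a^2|^2=|\Delta(w)|^2\prod_{a<b}|w_a+w_b|^2\le2^{k(k-1)}|\Delta(w)|^2.$$
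The upper bound now follows from (7).

Finally, let $k=2$. Then (11) has no terms with $b\le a-2$. Every $\mu$ reached by a walk satisfies $\mu_1\ge2$ and $\mu_2\ge4$, and this forces $Q(0)=0$: the matrix has a zero first row when $a=1$, and a zero second column when $a=2$. Thus (14) is an equality. Since $|A_\delta|^2=|s|^2|\Delta|^2$ for $k=2$, formula (7) gives $c_2(j)=u_2(j+1)$. $\square$

**Proof of Theorem 2:** Put $U=\sum_j\binom nju_k(j)/j!$. By (5) and Theorem 1,
$$U\le L(k+1,n)\le2^{k^2}U.$$

*Upper bound.* From $\binom nj\le n^j/j!$ and (7),
$$U\le\sum_{j\ge0}\frac{n^ju_k(j)}{j!^2}=\frac1{k!}\int e^{\sqrt n(s+\bar s)}|\Delta|^2\,dw.$$
For the equality, expand the exponential. The terms $s^i\bar s^j|\Delta|^2$ with $i\ne j$ integrate to zero, as one sees by rotating all the $w_a$ through a common angle.

Write $w_a=e^{i\theta_a}$ with $|\theta_a|\le\pi$. Then $\cos\theta_a\le1-2\theta_a^2/\pi^2$ and $|w_a-w_b|\le|\theta_a-\theta_b|$. Applying (8) with $\lambda=8\sqrt n/\pi^2$ gives
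$$U\le e^{2k\sqrt n}(2\pi)^{-k/2}\lambda^{-k^2/2}\prod_{a=1}^{k-1}a!\le e^{2k\sqrt n}\Big(\frac{\pi^2k}{8\sqrt n}\Big)^{k^2/2}.$$
Multiplying by $2^{k^2}$ and using $\pi^2/2<5$ proves the upper bound.

*Lower bound.* If $\sqrt n/6<k\le\sqrt n$, the claimed bound is at most one for $c\le e^{-24}$, and there is nothing to prove. So assume $k\le\sqrt n/6$, and put $\eta=(k/\sqrt n)^{1/2}$.

Let $B$ be the part of the torus where $w_a=w_1e^{i\theta_a}$ with $\theta_1=0$ and
$$(a-1)\frac\eta k\le\theta_a\le\Big(a-\frac12\Big)\frac\eta k,\qquad a=2,\dots,k.$$
Its measure is $(\eta/(4\pi k))^{k-1}$. On $B$ we have $|w_b-w_a|\ge(b-a)\eta/(\pi k)$ for $a<b$. Also $\prod_{a<b}\frac{b-a}k\ge(k!/k^k)^k\ge e^{-k^2}$. Hence on $B$
$$|\Delta(w)|^2\ge(\eta/\pi)^{k(k-1)}e^{-2k^2}.\tag{15}$$

Fix $w\in B$ and put $x=|s(w)|\sqrt n$. Since $k\cos\eta\le|s(w)|\le k$,
$$1\le k\sqrt n-k^2/2\le x\le k\sqrt n.$$
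Consider the integers $j\ge0$ with $|j-x|\le2\sqrt x$. There are at most $5\sqrt x$ of them. By Chebyshev's inequality for the Poisson distribution, the sum of $x^j/j!$ over them is at least $\frac34e^x$. Each satisfies $j\le3k\sqrt n\le n/2$, so
$$\binom nj\ge\frac{n^j}{j!}e^{-j^2/n}\ge\frac{n^j}{j!}e^{-9k^2}.$$
The Cauchy–Schwarz inequality and $x^{-1/2}\ge\eta/k$ now give
$$\sum_j\binom nj\frac{|s(w)|^{2j}}{j!}\ge e^{-9k^2}\frac{(3e^x/4)^2}{5\sqrt x}\ge\frac\eta{9k}\,e^{2k\sqrt n-10k^2}.\tag{16}$$

Restrict the integral (7) to $B$ and use (15) and (16). We obtain
$$U\ge\frac{\eta^{k^2}\,e^{2k\sqrt n-12k^2}}{9k\cdot k!\,(4\pi k)^{k-1}\pi^{k(k-1)}}\ge\eta^{k^2}e^{2k\sqrt n-Ck^2}$$
for an absolute constant $C$. The lower bound follows with $c=\min(e^{-2C},e^{-24})$. $\square$

**Proof of Theorem 3:** For a rectangle $R_i$, let $|R_i|$ be its area, and let $\overline h_i$ and $\underline h_i$ be the maximum and minimum of $h$ on it. Write $J=J(H)$.

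*Upper bound.* By (4) it is enough to treat $k=1$. We have
$$L(2,n,H)=\sum_j\binom njp_j\le\sum_{j\ge0}n^j\int_{\substack{x_1<\dots<x_j\\y_1>\dots>y_j}}\prod_{r=1}^jh(x_r,y_r)\,dx\,dy.\tag{17}$$
Fix an integer $K\ge2$. To each sequence $1-K^{-2}=l_0\ge l_1\ge\dots\ge l_K\ge0$ of multiples of $K^{-2}$ associate the rectangles
$$R_i=\Big[\frac{i-1}K,\frac iK\Big]\times[\,l_i,\ l_{i-1}+K^{-2}\,],\qquad i=1,\dots,K.$$
There are at most $K^{2K}$ such sequences. Every decreasing sequence of interior points of the square lies in one of the unions $\bigcup_iR_i$. Indeed, take $l_i$ to be the height of the last point with $x\le i/K$, rounded down to a multiple of $K^{-2}$, or $l_0$ if there is no such point.

The sequences in this union with $j_i$ points in $R_i$ contribute at most $\prod_i(n|R_i|\overline h_i)^{j_i}/j_i!^2$ to (17). Since $\sum_jt^j/j!^2\le e^{2\sqrt t}$ for $t\ge0$,
$$L(2,n,H)\le K^{2K}\max_l\exp\Big(2\sqrt n\sum_i\sqrt{|R_i|\overline h_i}\Big).\tag{18}$$

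Put $d_i=l_{i-1}-l_i$. Then $\sqrt{|R_i|}\le\sqrt{d_i/K}+K^{-3/2}$ and $\sum_i\sqrt{d_i/K}\le1$. The polygonal curve through the points $(i/K,l_i)$ shows that $\sum_i\sqrt{\underline h_id_i/K}\le J$.

At most $\sqrt K$ indices have $d_i>K^{-1/2}$. By Cauchy–Schwarz, they contribute at most $K^{-1/4}$ to $\sum_i\sqrt{d_i/K}$. For the other indices, the sides of $R_i$ are at most $2K^{-1/2}$. Let $\omega$ be the modulus of continuity of $\sqrt h$ in the maximum norm. Then
$$\sum_i\sqrt{|R_i|\overline h_i}\le J+\omega(2K^{-1/2})+(K^{-1/4}+K^{-1/2})\max\sqrt h.$$
Insert this into (18), let $n\to\infty$, and then let $K\to\infty$. This proves the upper bound.

*Lower bound.* Fix $0<\eta<\min(1,J)$. Choose a curve whose integral in (6) exceeds $J-\eta/2$, and cut it into finitely many arcs. Let $R_i$ be the rectangle spanned by the endpoints of the $i$-th arc. By Cauchy–Schwarz, this arc contributes at most $(|R_i|\overline h_i)^{1/2}$, and $\sum_i\sqrt{|R_i|}\le1$. If the arcs are short enough, uniform continuity therefore gives
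$$\sum_i\sqrt{q_i}\ge J-\eta,\qquad q_i=|R_i|\underline h_i.$$
Discard the rectangles of zero area. Interior points of different rectangles are incomparable.

Since $h\ge\sum_i\underline h_i1_{R_i}$ almost everywhere, we may generate the sample as a mixture. Each point independently receives mark $i$ with probability $q_i$, and is then uniform on $R_i$. Unmarked points are drawn from the remaining density.

Put $n_i=\lfloor(1-\eta)q_in\rfloor$. For large $n$, with probability at least $1/2$ there are at least $n_i$ points with mark $i$ for every $i$. Condition on such marks, and keep only the first $n_i$ points with mark $i$. Deleting points does not increase the labeling number. The retained groups are independent and mutually incomparable, so
$$L(k+1,n,H)\ge\frac12\prod_iL(k+1,n_i).$$
Since $k=o(\sqrt{n_i})$ for each $i$, Theorem 2 gives
$$\liminf_{n\to\infty}\frac{\log L(k+1,n,H)}{k\sqrt n}\ge2\sqrt{1-\eta}\,(J-\eta).$$
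Letting $\eta\to0$ completes the proof. $\square$

**Proof of Theorem 4:** Define $r_0\in(0,1)$ by $r_0^\gamma=(\gamma-1)/(2\gamma-1)$. Then
$$r_0^{-\gamma}-1=\frac\gamma{\gamma-1},\qquad\Gamma=\frac{(2\gamma-1)^2r_0}{\gamma-1}.\tag{19}$$

*(a)* Replace the first coordinate $x$ by $r=\Pr\{X^1\ge x\}$. The new coordinate is uniform on $[0,1]$, and the joint density becomes $\rho(r,y)=h(y\mid X^1=x)$. We show that $\rho$ is at most $\Gamma$ times a product of two probability densities.

Let $G(r,y)=\int_0^r\rho(t,y)\,dt$. Taking $x'=1$ in the definition of $\gamma(H)$ gives
$$r\rho(r,y)\le\gamma G(r,y).\tag{20}$$
It follows that $r^{-\gamma}G(r,y)$ is non-increasing in $r$, and that
$$\frac\partial{\partial r}\big(r^{-1/2}G\big)=r^{-1/2}\Big(\rho-\frac G{2r}\Big)\le\Big(1-\frac1{2\gamma}\Big)r^{-1/2}\rho.\tag{21}$$
Define
$$\chi(r)=\begin{cases}r^{-1/2},&r\le r_0,\\ r_0^{\gamma-1/2}\,r^{-\gamma},&r>r_0,\end{cases}\qquad b(y)=\Big(1-\frac1{2\gamma}\Big)\int_0^{r_0}t^{-1/2}\rho(t,y)\,dt.$$
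Then $\chi(r)G(r,y)\le b(y)$ for all $0<r\le1$. For $r\le r_0$ this follows by integrating (21), since $r^{-1/2}G\to0$ as $r\to0$. For $r>r_0$ it follows from the monotonicity of $r^{-\gamma}G$. With (20) we get
$$\rho(r,y)\le\frac\gamma{r\chi(r)}\,b(y).$$
By (19), the integral of the right-hand side over the square is
$$\gamma\Big(2\sqrt{r_0}+\frac{\sqrt{r_0}}{\gamma-1}\Big)\cdot\frac{(2\gamma-1)\sqrt{r_0}}\gamma=\Gamma,$$
as required.

In the coordinates $(r,y)$, an antichain is an increasing sequence. Under a product density, $j$ points can be arranged in such a sequence with probability $1/j!$. Hence $p_j\le\Gamma^j/j!$, and
$$L(2,n,H)\le\sum_j\frac{(\Gamma n)^j}{j!^2}\le e^{2\sqrt{\Gamma n}}.$$
Part (a) now follows from (4).

*(b)* Fix $0<\eta<\min(r_0,1/3)$. Let $\kappa$ equal $1-\eta$ on $[0,1]$, decrease linearly to zero at $1+2\eta/(1-\eta)$, and vanish afterwards. It is a continuous non-increasing probability density on $[0,\infty)$, supported in $[0,2]$. Put $q(r)=\max(r,\eta)^{\gamma-1}$ and $M=2/q(0)$. Define
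$$\rho(r,v)=(1-\eta)\,q(r)\,\kappa(q(r)v)+\frac\eta M,\qquad(r,v)\in[0,1]\times[0,M].$$
This function is continuous and positive, and its integral over $v$ equals one for every $r$. Let $(R,V)$ have density $\rho$, and let $H$ be the law of $(1-R,\ 1-V/M)$.

We first check that $\gamma(H)\le\gamma$. For $0<t\le r$ we have $(t/r)^{\gamma-1}q(r)\le q(t)\le q(r)$. Since $\kappa$ is non-increasing, this implies $\rho(t,v)\ge(t/r)^{\gamma-1}\rho(r,v)$. Thus, for $0\le r'<r$,
$$\frac1{r-r'}\int_{r'}^r\rho(t,v)\,dt\ge\frac{\rho(r,v)}{r-r'}\int_{r'}^r\Big(\frac tr\Big)^{\gamma-1}dt\ge\frac{\rho(r,v)}r\int_0^r\Big(\frac tr\Big)^{\gamma-1}dt=\frac{\rho(r,v)}\gamma.$$
Because $R$ is uniform, this is exactly the condition $\gamma(H)\le\gamma$.

Next we bound $J(H)$ from below. Consider the decreasing continuous function
$$v(r)=\begin{cases}r^{1-\gamma},&\eta\le r\le r_0,\\ r_0^{1-\gamma}(1-r^\gamma)/(1-r_0^\gamma),&r_0\le r\le1.\end{cases}$$
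The function $r^{\gamma-1}(1-r^\gamma)$ attains its maximum at $r_0$, so $v(r)\le r^{1-\gamma}\le M$ throughout. Hence $\rho(r,v(r))\ge(1-\eta)^2r^{\gamma-1}$.

In the original coordinates the graph of $v$ is an admissible curve in (6), and rescaling the axes does not change its integral. Therefore, by (19),
$$\begin{aligned}\frac{J(H)}{1-\eta}&\ge\int_\eta^1\sqrt{r^{\gamma-1}|v'(r)|}\,dr\\&=2\sqrt{\gamma-1}\,(\sqrt{r_0}-\sqrt\eta)+\sqrt{\frac{r_0^{1-\gamma}(1-r_0^\gamma)}\gamma}\\&=\sqrt\Gamma-2\sqrt{(\gamma-1)\eta}.\end{aligned}$$
For small $\eta$ this gives $J(H)^2>\Gamma'$. The last assertion of (b) follows from Theorem 3. $\square$

**Proof of Proposition 2:** For $q\in[0,1]$ put
$$\tau_+(q)=\int_0^q2\max(t,1-t)\,dt,\qquad\tau_-(q)=\int_0^q2\min(t,1-t)\,dt.$$
These functions increase from $0$ to $3/2$ and to $1/2$, respectively. The difference $|(y-q)^2-(y-q')^2|$ is at most $|\tau_+(q)-\tau_+(q')|$ for $y\in[0,1]$. It is at least $|\tau_-(q)-\tau_-(q')|$ for $y\in\{0,1\}$.

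Cut $[0,3/2]$ into $\lfloor3/(4\epsilon)\rfloor+1$ equal intervals, each shorter than $2\epsilon$. For $f\in\Im$, the indices of the intervals containing the values $\tau_+(f(x_i))$ form a labeling of $P$. Moving each of these values to the midpoint of its interval changes each loss by less than $\epsilon$. This proves the upper bound.

For the lower bound, choose levels $q_a$ with $\tau_-(q_a)=2\epsilon(a-1)$ for $1\le a\le\lfloor1/(4\epsilon)\rfloor+1$. A labeling $\phi$ defines the function
$$f(x)=\max\{q_{\phi(x_i)}:x_i\prec x\},$$
where the empty maximum is zero. This function belongs to $\Im$, and $f(x_i)=q_{\phi(x_i)}$. Different labelings give loss vectors at distance at least $2\epsilon$, so no open ball of radius $\epsilon$ contains two of them.

If all outputs are zero, both arguments apply with $q^2$ in place of $\tau_\pm(q)$. Both then use $\lfloor1/(2\epsilon)\rfloor+1$ labels, which proves the equality. $\square$

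## References

[1] D. Gamarnik. Efficient learning of monotone concepts via quadratic optimization. *Conference on Computational Learning Theory*, 1999. Numbering refers to the version of October 14, 1999.

[2] V. Lifschitz and B. Pittel. The number of increasing subsequences of the random permutation. *Journal of Combinatorial Theory, Series A*, 31, 1-20, 1981.

[3] J.-D. Deuschel and O. Zeitouni. Limiting curves for i.i.d. records. *Annals of Probability*, 23, 852-878, 1995.

[4] A. Elvey Price and M. Park. The limit shape of uniform random antichains in $[0,1]^d$. arXiv:2611.30371, 2026.

[5] D. Gamarnik and J. Gaudio. Sparse high-dimensional isotonic regression. *Advances in Neural Information Processing Systems*, 2019. arXiv:1907.01715.

[6] D. Gamarnik and J. Gaudio. Estimation of monotone multi-index models. arXiv:2006.02806, 2020.

[7] J. Langner and H. A. Witek. In how many distinct ways can flocks be formed? A problem in sheep combinatorics. arXiv:2010.03121, 2020.

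[8] E. M. Rains. Increasing subsequences and the classical groups. *Electronic Journal of Combinatorics*, 5, R12, 1998.

[9] I. M. Gessel. Symmetric functions and P-recursiveness. *Journal of Combinatorial Theory, Series A*, 53, 257-285, 1990.

[10] M. L. Mehta. *Random Matrices*, third edition, Chapter 17. Elsevier, 2004.

[11] S. Karlin and J. McGregor. Coincidence probabilities. *Pacific Journal of Mathematics*, 9, 1141-1164, 1959.
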